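# Hilbert Embeddings of Stochastic Kernels: Failure of Robustness for Every Bounded Affine Embedding, and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saldi and Yüksel showed that discounted optimal control is robust to model error in the strong kernel mean embedding topology with exponent $q=\infty$. The Hilbert space structure of that topology belongs to $q=2$. We show that no bounded affine embedding has both features. We consider Markov decision processes on $[0,1]^d$ with finitely many actions, continuous costs and absolutely continuous initial laws.

(i) Take any bounded affine map from the kernels with continuous densities into a Hilbert space, or into any space with the Radon–Nikodym property. For any two such kernels $p$ and $r$, there are models that converge to $p$ under the map and behave like $r$ from the second transition on. Hence, for every nonconstant state cost, the optimal value is discontinuous at every such kernel. Policies computed from the approximations can be asymptotically the worst possible.

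(ii) Suppose the true model is weakly continuous and absolutely continuous, and the approximations have densities at most $M$. Then an error $o(M^{-1/2})$ in the $q=2$ norm restores robustness. There is no bounded affine Hilbert embedding for which $O(M^{-1/2})$ suffices.

(iii) On weakly continuous, absolutely continuous kernels, we identify the weakest robust mode of convergence that is implied by $q=\infty$ convergence and preserved by mixtures.

## 1. Hilbert Space Topologies on Transition Kernels and Robustness

The transition kernels of a controlled system with state space $\mathsf X$ and action space $\mathsf A$ form the convex set
$$\Gamma=\{p:\ p \text{ is a measurable map from } \mathsf X\times\mathsf A \text{ to } \mathcal P(\mathsf X)\}.$$
A controller who knows only an approximation $p_n$ of the true kernel $p$ computes a policy $\pi_n$ that is optimal for $p_n$ and applies it to $p$. Write $J$ for the discounted cost, $J^*$ for its infimum over policies, and $\kappa_0$ for the initial law. Following [7, 12], one asks for two properties:

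- **(P1)** $J^*(\kappa_0,p_n)\to J^*(\kappa_0,p)$;
- **(P2)** $J(\pi_n;\kappa_0,p)\to J^*(\kappa_0,p)$.

We call a mode of convergence *robust* if it guarantees both.

Saldi and Yüksel [12] embed each measure $p(\cdot|x,a)$ in a reproducing kernel Hilbert space $\mathcal H_k$, so that $p$ becomes an element of $L_q(\mu,\mathcal H_k)$. For $q=2$ this is a Hilbert space, and it is the setting of several consistency results for estimating $p$ [9, 15]. The robustness result of [12, Section 5.1.1] uses $q=\infty$. Weaker convergence is treated there only for uniformly bounded, equicontinuous densities.

One might hope to obtain robustness within a Hilbert space by choosing a better reproducing kernel, a better input measure $\mu$, or a different mean embedding altogether. We show that this is impossible, and we determine how far the condition $q=\infty$ can be relaxed.

### 1.1. Summary of Main Results

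Throughout, $\mathsf X=[0,1]^d$, the set $\mathsf A$ is finite, the cost $c$ is continuous, and $\kappa_0$ has a density. Let $\Gamma_c$ be the set of kernels with jointly continuous densities. Let $V_r$ be the optimal value function of a kernel $r$, with discount factor $\beta$.

#### 1.1.1. An Impossibility Theorem

Mean embeddings with bounded reproducing kernels are affine and have bounded range. In a Hilbert space, these two properties already rule out robustness.

**Theorem 1.1.** *Let $\Phi$ be a bounded affine map from $\Gamma_c$ into a Hilbert space, and let $p,r\in\Gamma_c$. There are $p_n\in\Gamma_c$ with $\|\Phi(p_n)-\Phi(p)\|\to0$ such that, for all $c$, $\beta$ and $\kappa_0$,*
$$J^*(\kappa_0,p_n)\to\int\min_a\Big[c(x,a)+\beta\int V_r(y)\,p(dy|x,a)\Big]\kappa_0(dx).$$

The limit is the value of a problem whose first transition follows $p$ and whose later transitions all follow the unrelated kernel $r$. Theorem 3.4 gives the full statement, for a class of Banach spaces that includes all reflexive ones. Section 5 derives consequences for policies and for the average cost.

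#### 1.1.2. Two Sharp Thresholds

Theorem 4.1 concerns approximations with densities at most $M_n$. It shows that the critical size of the error is $M_n^{-1/q}$ in the norm with exponent $q<\infty$. No bounded affine Hilbert embedding improves on the threshold $M_n^{-1/2}$ of the $q=2$ norm.

Theorem 4.3 places the boundary of robustness within the hierarchy of [12], for weakly continuous, absolutely continuous kernels:
$$\underbrace{\text{strong},\ q=\infty\ \Rightarrow\ \text{essentially continuous}}_{\text{robust}}\ \Rightarrow\ \underbrace{\text{strong},\ q<\infty\ \Rightarrow\ \text{weak}}_{\text{not robust}}.$$
Essentially continuous convergence (Definition 4.2) is continuous convergence at almost every state, along subsequences. It is implied by every robust mode of convergence that is weaker than $q=\infty$ convergence and is preserved by mixtures.

**Relation with earlier robustness results.** Continuous convergence is known to be sufficient, by work of Langen [8] and of Kara and Yüksel [7]; see [6] for the average cost. Bounds in terms of the supremum over states of the model error appear in [3, 10, 16].

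The closest negative results are the examples in [7], which show that pointwise weak convergence is insufficient. From them we take the idea of steering the state into an exceptional set. Those examples concern particular models and particular modes of convergence. Theorem 1.1 covers every bounded affine Hilbert embedding and every model in $\Gamma_c$, and it prescribes the limiting behavior.

**Relation with other work.** Jiang [5] gives a finite example in which a learned model enters states not covered by the data, and stresses the role of coverage under the learned model. The proof of Theorem 4.1(a) is a concentrability argument in the sense of Munos [11]. Schölpple and Steinwart [13] use type and cotype to show that certain function spaces lie in no reproducing kernel Hilbert space. Our use of random signs is in the same spirit.

### 1.2. Notation and Conventions

Let $\kappa$ be Lebesgue measure on $\mathsf X$. We always take $c\in C(\mathsf X\times\mathsf A)$, $\beta\in(0,1)$ and $\kappa_0\ll\kappa$.

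Let $\Gamma_w$ be the set of weakly continuous kernels with $p(\cdot|x,a)\ll\kappa$ for all $(x,a)$. These are the standing assumptions of [12, Section 5.1], and $\Gamma_c\subset\Gamma_w$. We identify $p\in\Gamma_c$ with its density, whose maximum is $\|p\|_\infty$. For bounded measurable $g$, put $pg(x,a)=\int g(y)\,p(dy|x,a)$.

For $p\in\Gamma$, the value function is the unique bounded measurable solution of
$$V_p=\min_a Q_p(\cdot,a),\qquad Q_p=c+\beta\,pV_p .$$
We have $J^*(\kappa_0,p)=\int V_p\,d\kappa_0$, and $V_p$ is continuous if $p$ is weakly continuous [4]. In (P2), $\pi_n$ is any measurable selector of $\arg\min_aQ_{p_n}(\cdot,a)$.

Fix a continuous positive semi-definite kernel $k$ with $\mathcal H_k$ dense in $C(\mathsf X)$, and put $\bar k=\max_x\sqrt{k(x,x)}$. The unit ball of $\mathcal H_k$ is relatively compact in $C(\mathsf X)$ by the Arzelà–Ascoli theorem. The maximum mean discrepancy between two models at the state $x$ is
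$$e_{p,p'}(x)=\max_a\sup_{\|g\|_{\mathcal H_k}\le1}(pg-p'g)(x,a).$$
Set $d_q(p,p')=\|e_{p,p'}\|_{L_q(\kappa)}$ for $1\le q<\infty$, and $d_\infty(p,p')=\sup_xe_{p,p'}(x)$. On $\Gamma_w$ these metrize the strong topologies of [12], with input measure $\kappa$ times the uniform law on $\mathsf A$.

Since $\mathcal H_k$ is dense, for each $g\in C(\mathsf X)$ and $\eta>0$ there is a constant $C_{g,\eta}$ such that
$$|pg-p'g|(x,a)\le\eta+C_{g,\eta}\,e_{p,p'}(x)\qquad\text{for all }p,p',x,a. \tag{1}$$

## 2. Affine Embeddings and Dynamic Programming

**Definition 2.1.** A *bounded affine embedding* is a map $\Phi$ from $\Gamma_c$ to a Banach space $\mathsf B$ that preserves convex combinations and whose range has finite diameter $D$. It need not be injective. We write $d_\Phi(p,p')=\|\Phi(p)-\Phi(p')\|$.

The embedding of [12] into $L_2(\mu,\mathcal H_k)$ is an example, for every probability measure $\mu$. So is the mean embedding of the joint law $\mu\otimes p$ under any bounded continuous kernel, and so is any suitably weighted countable Hilbert sum of such maps.

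Convergence in $d_2$ implies convergence in $d_q$ for all $q<\infty$. It also implies convergence in the operator norm, weak kernel mean embedding, Young and Borkar topologies [12, Figure 1]. Our counterexamples therefore apply to all of these.

Let $\mathcal V$ be the space of continuous functions $E(y|x,a)$ with $\int E(y|x,a)\,dy=0$ for all $(x,a)$, with the norm
$$\|E\|_{TV}=\sup_{x,a}\int|E(y|x,a)|\,dy .$$

**Lemma 2.2.** *For every bounded affine embedding there is a linear map $L:\mathcal V\to\mathsf B$ with $L(p-p')=\Phi(p)-\Phi(p')$ and $\|LE\|\le\frac D2\|E\|_{TV}$.*

*Proof.* Suppose $\|E\|_{TV}\le2$, and put $m(x,a)=\int E^+dy=\int E^-dy\le1$. Then
$$E=(E^++1-m)-(E^-+1-m)$$
is a difference of two elements of $\Gamma_c$. Thus every $E\in\mathcal V$ has the form $t(p-p')$ with $t>0$, and we set $LE=t(\Phi(p)-\Phi(p'))$.

If $t(p-p')=t'(r-r')$, then $(tp+t'r')/(t+t')=(tp'+t'r)/(t+t')$. Applying $\Phi$ shows that $L$ is well defined. Linearity follows from affinity in the same way. The bound follows by taking $t=\|E\|_{TV}/2$. ∎

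A Banach space $\mathsf B$ has the *complete continuity property* if every bounded operator $L_1(\kappa)\to\mathsf B$ maps weakly null sequences to norm null sequences. Every space with the Radon–Nikodym property has it. This includes all Hilbert spaces, reflexive spaces and separable dual spaces [2, Chapter III].

**Lemma 2.3.** *Let $\mathsf B$ have the complete continuity property. If $\|\sum_{i\le n}\pm b_i\|\le D$ for all $n$ and all choices of signs, then $b_i\to0$.*

*Proof.* By convexity, $\|\sum_{i\le n}t_ib_i\|\le D\max_i|t_i|$. Let $\rho_i$ be the Rademacher functions of the first coordinate. Since $\int u\rho_i\,d\kappa\to0$ for every $u\in L_1(\kappa)$, the formula $Ru=\sum_i(\int u\rho_i\,d\kappa)\,b_i$ defines a bounded operator. Finally, $R\rho_i=b_i$ and $\rho_i\to0$ weakly. ∎

All our positive results use the following criterion. Put
$$u_n(x)=\max_a|Q_{p_n}-Q_p|(x,a).$$
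These functions are uniformly bounded and dominate $|V_{p_n}-V_p|$. Hence
$$u_n(x)\le\beta\max_a\big\{|p_nV_p-pV_p|(x,a)+p_nu_n(x,a)\big\}. \tag{2}$$

**Lemma 2.4.** *If $p\in\Gamma_w$, $p_n\in\Gamma$ and $u_n\to0$ in $\kappa$-measure, then (P1) and (P2) hold.*

*Proof.* Bounded convergence gives (P1). For (P2), note that $Q_p(x,\pi_n(x))-V_p(x)\le2u_n(x)$. Telescoping along the process driven by $p$ and $\pi_n$ gives
$$0\le J(\pi_n;\kappa_0,p)-J^*(\kappa_0,p)\le2\sum_{t\ge0}\beta^t\,\mathbb E\,u_n(X_t).$$
Under any policy, the law of $X_t$ is at most $|\mathsf A|^t$ times its law under uniformly random actions. The latter is absolutely continuous and does not depend on $n$. So each term tends to zero, and so does the sum. ∎

## 3. Failure of Robustness under Bounded Affine Embeddings

### 3.1. Decoy Sequences

The approximate models will send the state into a thin set. On that set they follow $r$, and away from it they follow $p$.

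**Definition 3.1.** Let $p,r\in\Gamma_c$. A sequence $p_n\in\Gamma_c$ is a *$(p,r)$-decoy* if there are closed sets $S_n$ and open sets $U_n\supset S_n$ such that:

- (a) $\kappa(U_n)\to0$;
- (b) $p_n(S_n|x,a)=1$ for all $(x,a)$;
- (c) $\sup_{x\in S_n}e_{p_n,r}(x)\to0$ and $\sup_{x\notin U_n}e_{p_n,p}(x)\to0$.

**Lemma 3.2.** *For a $(p,r)$-decoy,*
$$\sup_{x\notin U_n,\ a}\big|Q_{p_n}-(c+\beta\,pV_r)\big|(x,a)\to0 .$$
*Consequently $J^*(\kappa_0,p_n)\to\int\min_a(c+\beta\,pV_r)\,d\kappa_0$.*

*Proof.* Let $\Delta_n=\sup_{S_n}|V_{p_n}-V_r|$. By (b),
$$\Delta_n\le\beta\Delta_n+\beta\sup_{S_n\times\mathsf A}|p_nV_r-rV_r| .$$
Since $V_r$ is continuous, (1) and (c) give $\Delta_n\to0$. Using (b) again,
$$|p_nV_{p_n}-pV_r|\le\Delta_n+|p_nV_r-pV_r| ,$$
and the right side tends to zero uniformly off $U_n$. The last claim follows because $\kappa_0(U_n)\to0$. ∎

For example, suppose $c=c(x)$ and $r(\cdot|x,a)=\nu$ for all $(x,a)$. Then $V_r=c+\frac{\beta}{1-\beta}\int c\,d\nu$, so
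$$J^*(\kappa_0,p_n)\to\int\big(c+\beta\min_a pc\big)\,d\kappa_0+\frac{\beta^2}{1-\beta}\int c\,d\nu. \tag{3}$$

### 3.2. Construction of Convergent Decoys

For $p\in\Gamma_c$ and continuous $v\ge0$ with $pv>0$ everywhere, define the reweighted kernel
$$p^v(y|x,a)=\frac{p(y|x,a)\,v(y)}{pv(x,a)} .$$
It belongs to $\Gamma_c$. The next lemma shows that $\Phi$ cannot detect rapid oscillation of $v$.

**Lemma 3.3.** *Let $\Phi$ be a bounded affine embedding into a space with the complete continuity property. Let $\chi,v_1,v_2,\dots$ be nonnegative, continuous and uniformly bounded, with $v_N\to\chi$ weakly in $L_1(\kappa)$. If $p\in\Gamma_c$ and $p\chi>0$, then $pv_N\to p\chi$ uniformly, and*
$$d_\infty(p^{v_N},p^\chi)\to0,\qquad d_\Phi(p^{v_N},p^\chi)\to0 .$$

*Proof.* The functionals $g\mapsto\int g\,(v_N-\chi)\,d\kappa$ are uniformly bounded on $C(\mathsf X)$ and tend to zero pointwise. Hence
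$$\int g\,v_N\,d\kappa\to\int g\,\chi\,d\kappa\quad\text{uniformly on relatively compact subsets of }C(\mathsf X). \tag{4}$$
Apply (4) to the functions $p(\cdot|x,a)\,g$, where $g=1$ or $g$ lies in the unit ball of $\mathcal H_k$. This proves the first two claims.

For $u\in C(\mathsf X)$, define $E_u\in\mathcal V$ by
$$E_u(y|x,a)=\frac{p(y|x,a)\,u(y)-pu(x,a)\,p^\chi(y|x,a)}{p\chi(x,a)} .$$
It is linear in $u$, and $\|E_u\|_{TV}\le2\|p\|_\infty\|u\|_{L_1}/\min p\chi$. So $u\mapsto LE_u$ extends to a bounded operator $L_1(\kappa)\to\mathsf B$. Since $E_\chi=0$, the complete continuity property gives $LE_{v_N}\to0$.

On the other hand,
$$E_{v_N}=\frac{pv_N}{p\chi}\,(p^{v_N}-p^\chi),$$
so $\|E_{v_N}-(p^{v_N}-p^\chi)\|_{TV}\to0$. Lemma 2.2 completes the proof. ∎

**Theorem 3.4.** *Let $\Phi$ be a bounded affine embedding into a Banach space with the complete continuity property. For all $p,r\in\Gamma_c$ there is a $(p,r)$-decoy with $d_\Phi(p_n,p)\to0$.*

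*Proof.* Let $K=\max(\|p\|_\infty,\|r\|_\infty)$ and fix $0<\delta<1/(2K)$. We first find infinitely many disjoint thin sets, each of which can carry all the transitions. We then show that $\Phi$ barely registers a change of dynamics on one of them.

*Step 1.* We construct pairwise disjoint open sets $W_i$ and continuous functions $v_i\ge0$, for $i\ge1$, such that $\operatorname{supp}v_i\subset W_i$, $\kappa(\overline{W_i})\le2^{-i}\delta$, and
$$d_\Phi(p^{v_i},p)\le(DK+1)\delta,\qquad \max\{d_\infty(p^{v_i},p),\,d_\infty(r^{v_i},r)\}\le(2\bar kK+1)\delta. \tag{5}$$

Suppose this has been done for all indices below $i$. The closed set $F=\bigcup_{j<i}\overline{W_j}$ has measure less than $\delta$. Choose a continuous $\chi:\mathsf X\to[0,1]$ whose support misses $F$ and which satisfies $\int(1-\chi)\,d\kappa<\delta$.

Then $p\chi\ge1-K\delta$. Both $p$ and $p^\chi$ dominate $p(y|x,a)\chi(y)$, so $\|p^\chi-p\|_{TV}\le2K\delta$. Therefore
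$$d_\Phi(p^\chi,p)\le DK\delta,\qquad d_\infty(p^\chi,p)\le2\bar kK\delta .$$
The same bounds hold for $r$.

Let $w\ge0$ be a continuous $1$-periodic function with mean one, supported in $\mathbb Z+[0,2^{-i-1}\delta]$. By the Riemann–Lebesgue lemma, $\chi(y)w(Ny_1)\to\chi(y)$ weakly in $L_1(\kappa)$ as the integer $N$ tends to infinity. By Lemma 3.3, the function $v_i(y)=\chi(y)w(Ny_1)$ satisfies (5) for large $N$. Its support is compact, misses $F$, and has measure at most $2^{-i-1}\delta$. Let $W_i$ be a sufficiently small neighborhood of this support.

*Step 2.* Choose continuous $f_i:\mathsf X\to[0,1]$ equal to one on $\operatorname{supp}v_i$ and to zero off $W_i$. Put
$$E_i(y|x,a)=f_i(x)\,(r^{v_i}-p^{v_i})(y|x,a). \tag{6}$$
At each $x$, at most one $E_i$ is nonzero. So $\|\sum_{i\le n}\pm E_i\|_{TV}\le2$, and hence $\|\sum_{i\le n}\pm LE_i\|\le D$. By Lemma 2.3 there is an $i$ with $\|LE_i\|\le\delta$. For this $i$, set
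$$p_\delta=p^{v_i}+E_i=(1-f_i)\,p^{v_i}+f_i\,r^{v_i}\in\Gamma_c. \tag{7}$$
Then $d_\Phi(p_\delta,p)\le(DK+2)\delta$.

Every measure $p_\delta(\cdot|x,a)$ is carried by $S=\operatorname{supp}v_i$. Moreover, $p_\delta=r^{v_i}$ for $x\in S$, and $p_\delta=p^{v_i}$ for $x\notin W_i$. By (5), letting $\delta\to0$ along a sequence gives a decoy. ∎

Theorem 3.4 and Lemma 3.2 prove Theorem 1.1.

**Remark 1 (Compact embeddings).** The conclusion also holds in an arbitrary Banach space if $\Phi(\Gamma_c)$ is relatively compact. The closed span of the range is then separable, so it admits a bounded linear injection into $\ell_2$. This injection is a homeomorphism on the compact closure of the range, and Theorem 3.4 applies to the composition. Thus the trade-off between compactness and continuity discussed in [12, Section 4] is unavoidable for affine embeddings.

**Remark 2 (No hypothesis can be dropped).** Each of the following maps gives a robust mode of convergence on $\Gamma_c$.

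| Map | Hypothesis that fails |
|---|---|
| $p\mapsto p\in L_1(\mathsf X\times\mathsf X\times\mathsf A)$ | complete continuity property |
| $p\mapsto p\in L_2(\mathsf X\times\mathsf X\times\mathsf A)$ | boundedness |
| $p\mapsto\sqrt p\in L_2(\mathsf X\times\mathsf X\times\mathsf A)$ | affinity |

Convergence under either of the last two maps implies convergence under the first. For the first, let $\tau_n(x)=\max_a\int|p_n-p|\,dy$ and $\Delta_n=\sup pu_n$. The identity
$$Q_{p_n}-Q_p=\beta(p_n-p)V_{p_n}+\beta\,p(V_{p_n}-V_p)$$
gives $u_n\le C\tau_n+\beta\Delta_n$, with $C=\max|c|/(1-\beta)$. Integrating against $p$ yields $(1-\beta)\Delta_n\le C\|p\|_\infty\int\tau_n\,d\kappa\to0$. Hence Lemma 2.4 applies.

## 4. Thresholds for Robustness

### 4.1. Growth of the Densities

**Theorem 4.1.**

*(a) Let $p\in\Gamma_w$, and let $p_n\in\Gamma$ have densities bounded by $M_n$. Then (P1) and (P2) hold if*
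$$M_n\,\kappa\{e_{p_n,p}>\eta\}\to0\qquad\text{for every }\eta>0 .$$
*In particular, they hold if $M_n^{1/q}d_q(p_n,p)\to0$ for some $1\le q<\infty$.*

*(b) Let $\Phi$ be a bounded affine embedding into a Hilbert space. Let $p,r\in\Gamma_c$ have densities at most $K$, and let $M_n\to\infty$ with $M_n\ge3K$. There is a $(p,r)$-decoy with $\|p_n\|_\infty\le M_n$ such that*
$$\limsup_n M_n^{1/2}d_\Phi(p_n,p)\le D\sqrt K\,\|r-p\|_{TV}$$
*and, for every $1\le q<\infty$,*
$$\limsup_n M_n^{1/q}d_q(p_n,p)\le3K\bar k\,\|r-p\|_{TV}.$$

*Proof.* (a) Write $e_n=e_{p_n,p}$, so that $e_n\le2\bar k$. For every $\eta>0$,
$$\sup_{x,a}p_ne_n(x,a)\le\eta+2\bar kM_n\kappa\{e_n>\eta\}.$$
Hence $\sup p_ne_n\to0$. Put $\Delta_n=\sup p_nu_n$. By (1) and (2),
$$u_n\le\eta+C_{V_p,\eta}\,e_n+\beta\Delta_n. \tag{8}$$
Integrating (8) against $p_n$ gives $(1-\beta)\Delta_n\le\eta+o(1)$, so $\Delta_n\to0$. Since $M_n\ge1$, we also have $e_n\to0$ in measure. By (8), $u_n\to0$ in measure, and Lemma 2.4 applies. The last statement follows from Markov's inequality.

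(b) Write $M=M_n$ and $m=\lfloor M/(3K)\rfloor$. Choose a continuous $1$-periodic $w$ with mean one, with $0\le w\le2m$, and with support in $\mathbb Z+(0,1/m)$. For $0\le i<m$ and an integer $N$, put
$$v_i(y)=w(Ny_1-i/m),\qquad W_i=\{x:\ Nx_1\in\mathbb Z+(i/m,(i+1)/m)\}.$$
The sets $W_i$ are disjoint, have measure $1/m$, and contain $\operatorname{supp}v_i$.

Apply Lemma 3.3 with $\chi=1$, and apply (4) to the functions $|r-p|(\cdot|x,a)$. We can then choose $N$ so large that, for every $i$:

- $pv_i\ge2/3$ and $rv_i\ge2/3$;
- $d_\Phi(p^{v_i},p)$, $d_\infty(p^{v_i},p)$ and $d_\infty(r^{v_i},r)$ are at most $M^{-2}$;
- $\|r^{v_i}-p^{v_i}\|_{TV}\le\sigma$, where $\sigma=\|r-p\|_{TV}+M^{-2}$.

The densities $p^{v_i}$ and $r^{v_i}$ are then at most $3Km\le M$. Define $E_i$ by (6). Averaging over independent signs in the Hilbert space gives
$$\sum_i\|LE_i\|^2=\mathbb E\Big\|L\sum_i\pm E_i\Big\|^2\le(D\sigma/2)^2 .$$
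Choose $i$ with $\|LE_i\|\le D\sigma/(2\sqrt m)$, and define $p_n$ by (7). This is a decoy, and
$$d_\Phi(p_n,p)\le M^{-2}+\frac{D\sigma}{2\sqrt m},\qquad d_q(p_n,p)\le M^{-2}+\bar k\,\sigma\,m^{-1/q}.$$
Since $M/m\to3K$, both bounds follow. ∎

In part (b), take $p\equiv1$ and $r=(1-\theta)p+\theta\nu$. Here $\nu$ has a continuous density and $\int c\,d\nu\ne\int c\,d\kappa$ for a state cost $c$. By (3), property (P1) fails for every $\theta\in(0,1]$, while both bounds in (b) are $O(\theta)$. So the condition $M_n^{1/q}d_q\to0$ cannot be relaxed even to a small positive upper limit. The same is true of $M_n^{1/2}d_\Phi$ for every bounded affine Hilbert embedding.

### 4.2. The Weakest Robust Convergence Preserved by Mixtures

**Definition 4.2.** We say that $p_n\to p$ *essentially continuously* if every subsequence has a further subsequence along which, for $\kappa$-almost every $x$,
$$e_{p_n,p}(x_n)\to0\quad\text{whenever }x_n\to x .$$

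This allows large errors on shrinking neighborhoods of a closed null set. It excludes large errors on sets that become dense, however small their measure.

**Theorem 4.3.** *For $p,p_n\in\Gamma_w$, the following are equivalent.*

*(i) $p_n\to p$ essentially continuously.*

*(ii) For all $\theta\in(0,1]$ and all $r,r_n\in\Gamma_w$ with $d_\infty(r_n,r)\to0$, the approximations $\theta p_n+(1-\theta)r_n$ of $\theta p+(1-\theta)r$ satisfy (P1) and (P2) for all $c$, $\beta$ and $\kappa_0$.*

*(iii) For one fixed $\beta$ and for $\kappa_0=\kappa$, all the mixtures in (ii) satisfy (P1) for all $c$.*

*Proof.* Clearly (ii) implies (iii).

*(i) implies (ii).* The mixtures converge essentially continuously, so we may take $\theta=1$. By passing to subsequences, we may assume that the convergence in Definition 4.2 holds on a set $G$ of full measure.

We use upper relaxed limits, as in [1], and Fatou's lemma for varying measures, as in [14]. Let $\bar u_N$ be the upper semicontinuous envelope of $\sup_{n\ge N}u_n$. These functions decrease to
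$$u^*(x)=\limsup_{n\to\infty,\ z\to x}u_n(z).$$

Fix $x\in G$ and $x_n\to x$. By (1) and the weak continuity of $p$, we have $p_n(\cdot|x_n,a)\to p(\cdot|x,a)$ weakly. The portmanteau theorem gives
$$\limsup_n p_nu_n(x_n,a)\le p\bar u_N(x,a)\qquad\text{for every }N .$$
Let $N\to\infty$ and use (2), whose first term tends to zero at $x_n$ by (1). Since the sequence $x_n\to x$ was arbitrary,
$$u^*(x)\le\beta\max_a pu^*(x,a)\le\beta\operatorname*{ess\,sup}u^*,\qquad x\in G .$$
The second inequality uses $p(\cdot|x,a)\ll\kappa$. Thus $u^*=0$ almost everywhere, and Lemma 2.4 applies.

*(iii) implies (i).* Let $(g_j)$ be dense in the unit ball of $\mathcal H_k$. For $j,l\ge1$ and $a\in\mathsf A$, define the open sets
$$O_n^{j,a,l}=\{x:\ (p_ng_j-pg_j)(x,a)>1/l\}.$$
Given any subsequence, the Arzelà–Ascoli theorem and a diagonal argument yield a further subsequence along which each function $\min\{1,\operatorname{dist}(\cdot,O_n^{j,a,l})\}$ converges uniformly. Let $F^{j,a,l}$ be the zero set of its limit.

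If $x$ lies in none of these zero sets and $x_n\to x$, then $\limsup_n(p_ng_j-pg_j)(x_n,a)\le0$ for all $j$ and $a$. Since $(g_j)$ is totally bounded in $C(\mathsf X)$, this gives $e_{p_n,p}(x_n)\to0$. It therefore suffices to show that each $F^{j,a,l}$ is null.

Fix $j$, $l$ and an action $a_0$. Drop these indices from $g$, $O_n$ and $F$, and put $\varphi_n=(p_ng-pg)(\cdot,a_0)$, so that $|\varphi_n|\le2\bar k$. We claim that
$$\int\varphi_n\,d\kappa+\frac\beta{1-\beta}\int\varphi_n\,d\lambda_n\to0 \tag{9}$$
whenever $\lambda_n$ and $\lambda$ are absolutely continuous probability measures with $\lambda_n\to\lambda$ weakly. If $\lambda_n$ is given only along our subsequence, we set $\lambda_n=\lambda$ at the other indices.

To prove (9), regard $\lambda_n$ and $\lambda$ as constant kernels, so that $d_\infty(\lambda_n,\lambda)\to0$. Put
$$s_n=\theta p_n+(1-\theta)\lambda_n,\qquad s=\theta p+(1-\theta)\lambda,\qquad c_0=g-\beta\,sg .$$
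Take the cost $c=c_0+P\,1_{\{a\ne a_0\}}$ with $P>2\max|c_0|/(1-\beta)$. Always playing $a_0$ is then optimal under every kernel. Telescoping along the resulting chain under $s_n$ gives
$$J^*(\kappa,s_n)-J^*(\kappa,s)=\beta\sum_{t\ge0}\beta^t\,\mathbb E(s_ng-sg)(X_t,a_0)=\beta\theta\sum_{t\ge0}\beta^t\,\mathbb E\varphi_n(X_t)+o(1).$$

Here $X_0$ has law $\kappa$. For $t\ge1$ the law of $X_t$ dominates $(1-\theta)\lambda_n$, so
$$\Big|\mathbb E\varphi_n(X_t)-\int\varphi_n\,d\lambda_n\Big|\le4\bar k\theta .$$
By (iii), the absolute value of the left side of (9) has upper limit at most $4\bar k\theta\beta/(1-\beta)$. That side does not depend on $\theta$, so (9) follows.

Taking $\lambda_n=\kappa$ in (9) gives $\int\varphi_n\,d\kappa\to0$. Hence $\int\varphi_n\,d\lambda_n\to0$ for every admissible sequence $\lambda_n$.

Suppose now that $\kappa(F)>0$. Choose $\epsilon_n\to0$ with $\epsilon_n>\sup_{x\in F}\operatorname{dist}(x,O_n)$ for large $n$, and define
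$$\lambda=\kappa(\,\cdot\mid F),\qquad\lambda_n=\int\kappa\big(\,\cdot\mid O_n\cap B(x,\epsilon_n)\big)\,\lambda(dx).$$
The conditioning sets in the integral are open and nonempty. The measures $\lambda_n$ are absolutely continuous, converge weakly to $\lambda$, and are carried by $O_n$. Thus $\int\varphi_n\,d\lambda_n\ge1/l$, a contradiction. ∎

**Corollary 4.4.** *Let $\Phi$ be a $d_\infty$-continuous affine map from $\Gamma_w$ into any normed space. Then $d_\Phi$-convergence is robust on $\Gamma_w$ if and only if it implies essentially continuous convergence. Among the robust topologies of this form there is no weakest one.*

*Proof.* If $d_\Phi(p_n,p)\to0$, then the mixtures in Theorem 4.3 also converge in $d_\Phi$. The equivalence follows from that theorem.

Let $F_m$ be the grid of mesh $1/m$ in $\mathsf X$. The metric
$$d^{(m)}(p,p')=\sup_x\operatorname{dist}(x,F_m)\,e_{p,p'}(x)$$
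is of the stated form, and it is robust by the equivalence. Suppose that $d_\Phi$ is weaker than every $d^{(m)}$. Fix distinct constant kernels $p,r\in\Gamma_w$, and set
$$p_{m,h}=p+\big(1-\operatorname{dist}(x,F_m)/h\big)^+(r-p).$$
As $h\to0$, we have $d^{(m)}(p_{m,h},p)\to0$. So there are $h_m$ with $d_\Phi(p_{m,h_m},p)\to0$. On $F_m$, the error of $p_{m,h_m}$ equals a fixed positive constant. This convergence is therefore not essentially continuous, and $d_\Phi$ is not robust. ∎

## 5. Applications

In Sections 5.1 and 5.2, $\Phi$ is any embedding covered by Theorem 3.4 or Remark 1.

### 5.1. Values and Policies under the Discounted Cost

**Corollary 5.1.**

*(a) If $c=c(x)$ is not constant, then $J^*(\kappa_0,\cdot)$ is $d_\Phi$-discontinuous at every $p\in\Gamma_c$. Its limits along sequences converging to $p$ include an interval of length $\beta^2(\max c-\min c)/(1-\beta)$.*

*(b) Let $\mathsf A=\{0,1\}$. For every $\beta$ there are a smooth cost, a smooth density $p$, and $p_n\in\Gamma_c$ with $d_\Phi(p_n,p)\to0$, such that*
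$$J(\pi_n;\kappa_0,p)\to\sup_\pi J(\pi;\kappa_0,p)=J^*(\kappa_0,p)+\frac{\beta^2}{8(1-\beta)} .$$

*Proof.* (a) In (3), the integral $\int c\,d\nu$ can be any number in $(\min c,\max c)$.

(b) Put $\xi(x)=\cos2\pi x_1$ and $\zeta(x)=\sin2\pi x_1$. Let
$$p(y|x,a)=1+a\,\xi(y),\qquad r(y|x,a)=1-\xi(x)\zeta(y),\qquad c(x,a)=1+\zeta(x)+a\beta^2/8 .$$
Since $r\zeta=-\xi/2$ and $r\xi=0$, we have $V_r=(1-\beta)^{-1}+\zeta-\beta\xi/2$. Hence
$$c+\beta\,pV_r=(1-\beta)^{-1}+\zeta-a\beta^2/8 .$$
Take the decoy of Theorem 3.4. By Lemma 3.2, $\pi_n=1$ off $U_n$ for large $n$.

Under the true model $p\zeta=0$. So the excess cost of any policy is
$$\frac{\beta^2}8\sum_{t\ge0}\beta^t\,\mathbb P(a_t=1).$$
Finally, $\kappa_0(U_n)\to0$, and $\mathbb P(X_t\in U_n)\le2\kappa(U_n)\to0$ for $t\ge1$. ∎

### 5.2. The Average Cost

Let
$$J^*_{\rm av}(\kappa_0,p)=\inf_\pi\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}c(X_t,a_t).$$
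Under this criterion, the limit along a decoy does not depend on $p$ at all.

**Corollary 5.2.** *Let $p,r\in\Gamma_c$ have strictly positive densities. There are $p_n\in\Gamma_c$ with $d_\Phi(p_n,p)\to0$ and $J^*_{\rm av}(\kappa_0,p_n)\to J^*_{\rm av}(\kappa_0,r)$ for every $c$. The $p_n$ satisfy Doeblin's condition with a constant independent of $n$.*

*Proof.* Let $\alpha=\min r$. The map $h\mapsto\min_a(c+rh)-\alpha\int h\,d\kappa$ is a contraction of $C(\mathsf X)$ with modulus $1-\alpha$. Its fixed point satisfies $\rho+h=\min_a(c+rh)$, where $\rho=\alpha\int h\,d\kappa$.

Take the decoy of Theorem 3.4. By (1), $\delta_n=\sup_{S_n\times\mathsf A}|p_nh-rh|\to0$. On $S_n$ we have
$$\big|\min_a(c+p_nh)-h-\rho\big|\le\delta_n .$$
The state lies in $S_n$ from time one on. Summing along trajectories therefore gives $|J^*_{\rm av}(\kappa_0,p_n)-\rho|\le\delta_n$. The same summation for $r$ gives $\rho=J^*_{\rm av}(\kappa_0,r)$.

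Finally, the kernel (7) dominates $K^{-1}\min(\min p,\min r)$ times the probability density $v_i/\int v_i\,d\kappa$. This is Doeblin's condition. ∎

### 5.3. Implications for Model Learning

By passing to a subsequence, a decoy can be made to converge as fast as we like. So a bound on $d_2(p_n,p)$, at any rate, implies neither (P1) nor (P2) by itself. This does not show that any particular estimator fails. It shows that $q=2$ guarantees, such as those in [9, 15], must be supplemented before they yield asymptotic optimality. When an error bound is known, one smoothing step is enough.

**Corollary 5.3.** *Let $p\in\Gamma_w$, and let $\hat p_n\in\Gamma$ satisfy $d_2(\hat p_n,p)\le\varepsilon_n$. Divide $\mathsf X$ into $N_n^d$ equal cubes, where $N_n\to\infty$ and $N_n^d\varepsilon_n^2\to0$. Let $p_n(\cdot|x,a)$ spread uniformly over each cube the mass that $\hat p_n(\cdot|x,a)$ gives to it. Then (P1) and (P2) hold for $p_n$.*

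*Proof.* The densities of $p_n$ are at most $N_n^d$. The unit ball of $\mathcal H_k$ is equicontinuous, so $d_\infty(p_n,\hat p_n)\to0$. For each $\eta>0$ and large $n$, Markov's inequality gives
$$N_n^d\,\kappa\{e_{p_n,p}>\eta\}\le4N_n^d\varepsilon_n^2/\eta^2\to0 .$$
Apply Theorem 4.1(a). ∎

## 6. Conclusion

For Markov decision processes on the cube with finitely many actions, the robustness theorem of [12] cannot be transferred from $q=\infty$ to any bounded affine Hilbert embedding. Such an embedding detects neither rapid oscillation in the next state nor a change of dynamics on a suitably chosen thin set of current states. Together, these two changes allow one model to imitate any other.

The theorem can be improved in two ways, and both are sharp. A finite exponent $q$ suffices when the error is $o(M^{-1/q})$ for densities at most $M$. Without a density bound, uniform convergence can be weakened to essentially continuous convergence, and no further if mixtures are to be preserved.
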